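\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\Large\bf The $\ell_1-\alpha\ell_2$ Dantzig Selector: Asymptotically Sharp\\ High Order $(\ell_2,\ell_1)$-RIP Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ge and Li showed that the $\ell_1-\alpha\ell_2$ Dantzig selector is stable when the ratio of the upper and lower $(\ell_2,\ell_1)$ restricted isometry bounds is small enough. We study how large this ratio can be. Let $s\ge2$ be the sparsity, $k\ge\max\{2s,7\}$ the order, $0\le\alpha\le1$, and $\tau=k/(s-2\alpha+\alpha^2)$. First, every ratio below $\sqrt\tau$ gives stable recovery. Next, we construct matrices for which recovery fails although the ratio is below $\sqrt{\tau+2}$, or below $\sqrt{\tau+1}+\varepsilon$ if $\tau\ge17$. Last, for $k=\lceil ts\rceil$ with fixed $t\ge17$, the critical ratio tends to exactly $\sqrt{t+1}$ as $s\to\infty$. This includes $\ell_1$ minimization, for which earlier results placed the threshold between $\sqrt t$ and $\sqrt t+\sqrt{t-1}$.
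\end{abstract}

\section{Introduction}

\subsection{Signal Recovery}

Suppose that a nearly $s$-sparse signal $x\in\R^n$ is observed through $b=Ax+e$, where $A\in\R^{m\times n}$ and $\|A^\top e\|_\infty\le\eta$. Ge and Li \cite{GL} estimate $x$ by solving
\begin{equation}\label{DS}
\min_{z\in\R^n}\ \|z\|_1-\alpha\|z\|_2\quad\text{subject to}\quad\|A^\top(b-Az)\|_\infty\le\eta .
\end{equation}
For $\alpha=0$ this is the Dantzig selector of Cand\`es and Tao \cite{CT}. The first guarantee in \cite{GL} uses the $(\ell_2,\ell_1)$ restricted isometry property (RIP). Let $L_k$ and $U_k$ be the minimum and maximum of $\|Az\|_1$ over $k$-sparse vectors with $\|z\|_2=1$, and put $t=k/s$. Apart from some restrictions on $s$ and $k$, the hypothesis of \cite[Theorem 1]{GL} is
\begin{equation}\label{GLcond}
\frac{U_k}{L_{k+s}}<\frac{B}{B+1}\cdot\frac{\sqrt k-\alpha}{\sqrt s+\alpha},\qquad B=\frac{8(2\sqrt k-\alpha)}{17\alpha(2\sqrt t+1)} .
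\end{equation}
Without noise the factor $B/(B+1)$ can be dropped \cite{LCGN}. An extension to other penalties is given in \cite{LDL}.

All these bounds for \eqref{DS} lie below $\sqrt t$, the best bound we know of in this frame. For $\ell_1$ minimization, Chartrand and Staneva \cite{CS} proved that $U_k/L_{k+s}<\sqrt t$ suffices. Cai and Zhang \cite[Theorem 2.1]{ROP} obtained the condition $U_k/L_k<\sqrt t$, for integers $t\ge2$, in the setting of low-rank matrices. By a theorem of Tran and Webster \cite{TW}, uniform exact recovery passes from $\ell_1$ to concave symmetric penalties such as $\ell_1-\ell_2$.

Sharp results are known for the classical RIP, where $\|Az\|_2$ replaces $\|Az\|_1$. For $\ell_1$ minimization and $t\ge4/3$, the threshold is $\delta_{ts}<\sqrt{(t-1)/t}$ \cite{DG,CZ}; see \cite{Zh} for the Lasso. This corresponds to the ratio $\sqrt t+\sqrt{t-1}$. Euclidean spaces embed almost isometrically in $\ell_1$, so the classical counterexamples carry over to the $(\ell_2,\ell_1)$ frame. They leave a gap of almost a factor two in the ratio, or four in the order. We are not aware of earlier work that closes it.

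\subsection{Contributions}

Throughout the paper,
\begin{equation}\label{standing}
0\le\alpha\le1,\quad s\ge2,\quad k\ge\max\{2s,7\},\quad t=\frac ks,\quad s_\alpha=s-1+(1-\alpha)^2,\quad\tau=\frac{k}{s_\alpha}.
\end{equation}
Let $\kappa_\alpha(s,k)$ be the critical value of $U_k/L_k$ for recovering all $s$-sparse signals by \eqref{DS}; see Definition \ref{def:kappa}. We prove the following.
\begin{enumerate}
\item[(i)] Recovery is stable if $U_k/L_k<\sqrt\tau$. It is also stable if $U_k/L_k\le(1-\varepsilon)\sqrt{t+1}$ and $s$ is sufficiently large in terms of $t$ and $\varepsilon$ (Theorem \ref{thm:rec}).
\item[(ii)] Counterexamples show that $\kappa_\alpha(s,k)^2<\tau+2$, and that $\kappa_\alpha(s,k)^2\le\tau+1$ if $\tau\ge17$. For a fixed accuracy they need only $O(k\log(en/k))$ rows (Theorem \ref{thm:fail}).
\item[(iii)] For each fixed $t\ge17$,
\begin{equation}\label{limit}
\lim_{s\to\infty}\kappa_\alpha(s,\lceil ts\rceil)=\sqrt{t+1}.
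\end{equation}
In contrast, $\kappa_\alpha(s,k)^2-\tau\to0$ if $t/\log^2s\to\infty$ (Theorems \ref{thm:heavy} and \ref{thm:main}). Each of the two conditions in (i) is therefore asymptotically sharp in its own regime.
\end{enumerate}

As in \cite{DG,CZ}, the null vector of our examples has a short head and a long flat tail. The factor two is gained by using two kinds of rows. Sparse rows measure the $\ell_1$ norm of the tail of a sparse vector, as the matrices of \cite{BGIKS} do, and dense random rows supply the rest of the lower RIP bound. To pass from $\sqrt t$ to $\sqrt{t+1}$ in (i), we round the tail of the error at random, in the spirit of the sparse convex decomposition of \cite{CZ}. We then show that the rounding noise must itself increase $\|A\,\cdot\|_1$.

\subsection{Organization and Notations}

Section \ref{s2} contains definitions and standard tools. Section \ref{s3} proves the recovery guarantees, and Section \ref{s4} constructs the counterexamples. They are combined in Section \ref{s5}, and Section \ref{s6} concludes.

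Write $P(x)=\|x\|_1-\alpha\|x\|_2$. This function is nondecreasing and $1$-Lipschitz in each $|x_i|$. The restriction of $x$ to a set $S$ is $x_S$, and $\mathbf 1_S$ is the indicator vector of $S$. The vector $x_{\max(s)}$ keeps $s$ entries of $x$ of largest modulus, and $x_{-\max(s)}=x-x_{\max(s)}$. Unit vectors have Euclidean norm one. The letter $C$ denotes absolute constants that may change from line to line. We assume $n\ge k$. Note that $s/2\le s_\alpha\le s$, so $t\le\tau\le2t$.

\section{Preliminaries}\label{s2}

In the notation of \cite{GL}, $L_k=1-\delta_k^{lb}$ and $U_k=1+\delta_k^{ub}$. When $e=0$ and $\eta=0$, the constraint in \eqref{DS} says that $Az=Ax$.

\begin{definition}\label{def:kappa}
A matrix $A$ \emph{fails} if there are an $s$-sparse $x$ and a vector $z\ne x$ with $Az=Ax$ and $P(z)\le P(x)$. The threshold $\kappa_\alpha(s,k)$ is the infimum of $U_k/L_k$ over all failing matrices, of any size, with $L_k>0$.
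\end{definition}

\begin{remark}
Rescaling $A$ shows that the critical value of the symmetric constant $\delta_k=\max\{\delta_k^{lb},\delta_k^{ub}\}$ is $(\kappa_\alpha(s,k)-1)/(\kappa_\alpha(s,k)+1)$.
\end{remark}

We use three standard inequalities; see \cite[Chapters 2, 4 and 6]{LT}. Let $\epsilon_i$ be independent random signs. Khintchine's inequality gives $\E|\sum_i c_i\epsilon_i|\ge\|c\|_2/\sqrt3$. L\'evy's inequality gives $\Pr(\max_i|X_i|\ge z)\le2\Pr(|\sum_iX_i|\ge z)$ for independent symmetric $X_i$. For i.i.d.\ integrable random vectors $a_j$ and a bounded set $T$, symmetrization and contraction give
\begin{equation}\label{contr}
\E\sup_{x\in T}\Big|\sum_j\big(|\langle a_j,x\rangle|-\E|\langle a_j,x\rangle|\big)\Big|\le4\,\E\sup_{x\in T}\Big|\sum_j\epsilon_j\langle a_j,x\rangle\Big| .
\end{equation}

The first lemma extends the RIP bounds to vectors that are not $k$-sparse.

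\begin{lemma}\label{lem:ext}
Let $z\in\R^n$.
\begin{enumerate}
\item[(a)] $\|Az\|_1\le U_k\big(\|z\|_1+\frac k4\|z\|_\infty\big)/\sqrt k$.
\item[(b)] If $z$ has $d$ nonzero entries, all of modulus $\theta$, then $\|Az\|_1\le U_k\theta\big(\sqrt d+(d-k)_+/\sqrt k\big)$.
\item[(c)] If $z$ is $(k+d)$-sparse, then $\|Az\|_1\ge\big(L_k-2U_k\sqrt{d/k}\big)\|z\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cai, Wang and Xu \cite{CWX} proved that every $v\in\R^k$ satisfies
\[
\|v\|_2\le\|v\|_1/\sqrt k+\tfrac{\sqrt k}{4}\big(\max_i|v_i|-\min_i|v_i|\big).
\]
Sort $z$ by modulus, pad it with zeros, and sum this inequality over consecutive blocks of length $k$.

(b) Only $d>k$ needs proof. Then $z$ is $d/k$ times the average of its restrictions to the $k$-subsets of its support. Hence $\|Az\|_1\le U_k\theta d/\sqrt k=U_k\theta(\sqrt k+(d-k)/\sqrt k)$.

(c) The claim is trivial for $d>k$. Otherwise $z'=z_{-\max(k)}$ is $k$-sparse and $\|z'\|_2\le\sqrt{d/k}\,\|z\|_2$. Now use $\|Az\|_1\ge L_k(\|z\|_2-\|z'\|_2)-U_k\|z'\|_2$.
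\end{proof}

\section{Stable Recovery Under the $(\ell_2,\ell_1)$-RIP}\label{s3}

\subsection{Auxiliary Lemmas for Recovery}

We first sharpen the cone inequality of \cite[Lemma 1]{GL}. This is where $s_\alpha$ enters.

\begin{lemma}\label{lem:cone}
Let $P(\hat x)\le P(x)$, $h=\hat x-x$ and $\sigma=\|x_{-\max(s)}\|_1$. Let $S$ index $s$ largest entries of $x$, and let $T\subseteq S^c$ index $k-s$ largest entries of $h_{S^c}$, both in modulus. Put $u=h_{S\cup T}$, $r=h-u$ and $\Gamma=\|u\|_2+4\sigma/\sqrt s$. Then
\begin{align}
q_1&:=\|r\|_1+\tfrac k4\|r\|_\infty\le\sqrt{s_\alpha}\,\|u\|_2+4\sigma,\label{q1}\\
q_2&:=\|r\|_1+(k-s)\|r\|_\infty\le\sqrt s\,\Gamma .\label{q2}
\end{align}
Moreover, $\|h\|_2\le2\Gamma$ and $\|h\|_1\le4\sqrt s\,\Gamma$.
\end{lemma}

\begin{proof}
The vector $z=x_S+h=\hat x-x_{S^c}$ satisfies $P(z)\le P(x_S)+2\sigma$. Define $f,d$, supported on $S$, by $f_i=\min\{|x_i|,|z_i|\}$ and $d_i=|x_i|-f_i$. Then $0\le d_i\le|h_i|$. By monotonicity, $P(f+h_{S^c})\le P(f+d)+2\sigma$. With $F=\|f\|_2$ and $H=\|h_{S^c}\|_2$, this reads
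\[
\|h_{S^c}\|_1\le\|d\|_1-\alpha\Big[\|f+d\|_2-\sqrt{F^2+H^2}\Big]+2\sigma .
\]
Put $D=\|d\|_2$, $d_0=\min_{i\in S}d_i$ and $\mu=\min\{d_0,D-H\}$. We claim that the bracket is at least $\mu$. Note that $\|f+d\|_2^2\ge F^2+2Fd_0+D^2$. If $\mu\ge0$, then
\[
\big(\sqrt{F^2+H^2}+\mu\big)^2\le F^2+2F\mu+(H+\mu)^2\le\|f+d\|_2^2 .
\]
If $\mu<0$, then $\mu=D-H$ and $\sqrt{F^2+H^2}+\mu\le\sqrt{F^2+D^2}$. This proves the claim. Put $c=\|r\|_\infty$ and observe that $D\le\|u\|_2$.

\textbf{Case I: $\mu=d_0$.} Cauchy--Schwarz with the vector $(1,\dots,1,1-\alpha)$ gives
\[
\|h_{S^c}\|_1\le\|d\|_1-\alpha d_0+2\sigma\le\sqrt{s_\alpha}\,\|u\|_2+2\sigma .
\]
Since $q_1\le q_2\le\|h_{S^c}\|_1$, both \eqref{q1} and \eqref{q2} follow.

\textbf{Case II: $\mu=D-H$.} Now $P(h_{S^c})\le P(d)+2\sigma$. Reducing the moduli of the entries on $T$ to $c$, we obtain
\begin{equation}\label{caseII}
q_2-\alpha\sqrt{cq_2}\le P(h_{S^c})\le(\sqrt s-\alpha)\|u\|_2+2\sigma .
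\end{equation}
The left side is at least $q_2(1-\alpha/\sqrt{k-s})$, and $k-s\ge\max\{s,4\}$. This gives \eqref{q2}.

Next let $g=3k/4-s$, so that $q_2=q_1+gc$. We have $2g\ge s/(\sqrt s-1)\ge4$: use $k\ge2s$ if $s\ge4$, and $k\ge7$ if $s=2,3$. Since $\sqrt{cq_1+gc^2}\le gc+q_1/(2g)$, the left side of \eqref{caseII} is at least $q_1(1-\alpha/(2g))$. From $\sqrt s-\alpha/\sqrt s\le\sqrt{s_\alpha}\le\sqrt s$ we get
\[
\sqrt{s_\alpha}\Big(1-\frac{\alpha}{2g}\Big)\ge\sqrt s-\frac{\alpha}{\sqrt s}-\frac{\alpha\sqrt s}{2g}\ge\sqrt s-\alpha,
\]
and \eqref{q1} follows.

In both cases $\|r\|_2\le\sqrt{cq_2}\le q_2/\sqrt{k-s}\le\Gamma$, so $\|h\|_2\le2\Gamma$. Both cases also give $\|h_{S^c}\|_1\le\sqrt s\|u\|_2+\|h\|_2+2\sigma$. Adding $\|h_S\|_1\le\sqrt s\|u\|_2$ proves the last assertion.
\end{proof}

The next lemma compares Bernoulli noise with much sparser noise of the same variance. At one sparsity level the two may behave differently, but the errors are summable over dyadic levels. The proof uses Lindeberg's replacement method and a standard Rosenthal type estimate. Analysing subspaces of $L_1$ through conditionally independent sums is a classical idea; see \cite{Al}.

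\begin{lemma}\label{lem:comp}
Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $p_i$, and put $v_i=p_i(1-p_i)$. For $j\ge1$, let $\zeta^{(j)}_1,\dots,\zeta^{(j)}_n$ be independent, where $\zeta_i^{(j)}$ takes each value $\pm2^j$ with probability $4^{-j}v_i/2$ and is zero otherwise. For real numbers $M,c_1,\dots,c_n$, put $Z=\sum_ic_i(\xi_i-p_i)$ and $Z_j=\sum_ic_i\zeta_i^{(j)}$. Then, for every integer $R\ge1$,
\[
\frac1R\sum_{j=R+1}^{2R}\E|M+Z_j|\le\E|M+Z|+21R^{-1/3}\,\E|Z| .
\]
\end{lemma}

\begin{proof}
We may assume that some $v_ic_i\ne0$. Rescale $M$ and $c$ so that $\sum_iv_i\omega_i=1$, where $\omega_i=\min\{c_i^2,|c_i|\}$.

We first show that $\E|Z|\ge1/3$. The difference of two independent copies of $Z$ has the law of $\sum_ic_i\epsilon_i\chi_i$, with independent Bernoulli variables $\chi_i$ of means $2v_i$. Khintchine's inequality gives $2\sqrt3\,\E|Z|\ge\E(\sum_ic_i^2\chi_i)^{1/2}$. Put $\psi_i=\min\{c_i^2,1\}$, so that $\psi_i\le\omega_i=|c_i|\sqrt{\psi_i}$. By Cauchy--Schwarz,
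\[
\Big(\sum_ic_i^2\chi_i\Big)^{1/2}\ge\sum_i\omega_i\chi_i\Big(1+\sum_{l\ne i}\psi_l\chi_l\Big)^{-1/2}.
\]
By independence and Jensen's inequality, the right side has mean at least $2/\sqrt3$. Hence $\E|Z|\ge1/3$.

Now put $\gamma_j=\sum_iv_i\min\{2^j|c_i|^3,2^{-j}|c_i|\}$. Summing geometric series gives
\[
\sum_{j\ge1}\gamma_j\le\sum_iv_i\min\{4c_i^2,|c_i|\}\le4 .
\]
Fix $j$, and let $Z'$ and $Z_j'$ be the parts of $Z$ and $Z_j$ with indices in $I=\{i:2^j|c_i|\le1\}$. Then $\E|Z_j-Z_j'|\le\gamma_j$. Also $\E|M+Z'|\le\E|M+Z|$ by Jensen's inequality.

For $\delta>0$, the function $\varphi(y)=\sqrt{y^2+\delta^2}$ satisfies $|y|\le\varphi(y)\le|y|+\delta$ and $|\varphi'''|\le\delta^{-2}$. The variables $\zeta_i^{(j)}$ and $\xi_i-p_i$ have the same first two moments. Their absolute third moments are at most $2^jv_i$. Replacing one summand at a time and using Taylor's formula, we find
\[
\big|\E\varphi(M+Z_j')-\E\varphi(M+Z')\big|\le\frac1{6\delta^2}\sum_{i\in I}2\cdot2^jv_i|c_i|^3\le\frac{\gamma_j}{3\delta^2}.
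\]
Therefore $\E|M+Z_j|\le\E|M+Z|+\delta+\gamma_j(1+\frac1{3\delta^2})$. Take $\delta=R^{-1/3}$ and average over $j$. The error is at most $7R^{-1/3}\le21R^{-1/3}\E|Z|$.
\end{proof}

\subsection{Main Result on Recovery}

\begin{theorem}\label{thm:rec}
Assume \eqref{standing}, and let $0<\varepsilon<1$ and $L_k>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(A)] $U_k/L_k\le(1-\varepsilon)\sqrt\tau$;
\item[(B)] $U_k/L_k\le(1-\varepsilon)\sqrt{t+1}$, and $R=\lfloor\frac16\log_2s\rfloor$ is positive and satisfies
\[
42R^{-1/3}+4\sqrt{t+1}\,2^{-R}\le\varepsilon/2 .
\]
\end{enumerate}
Let $b=Ax+e$ with $\|A^\top e\|_\infty\le\eta$. Then every feasible point $\hat x$ of \eqref{DS} with $P(\hat x)\le P(x)$, and in particular every minimizer, satisfies
\[
\|\hat x-x\|_2\le\frac{32}{\varepsilon}\,\frac{\|x_{-\max(s)}\|_1}{\sqrt s}+\frac{64\,m\sqrt s}{\varepsilon^2L_k^2}\,\eta .
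\]
\end{theorem}

\begin{remark}
For $k=2s$ and large $s$, condition (B) allows any fixed $\delta_{2s}<2-\sqrt3\approx0.268$. The ratio $\sqrt t$ gives only $3-2\sqrt2\approx0.172$. The sparsity required in (B) is enormous, so this part is an asymptotic statement. Remark \ref{rem:slow} shows that very large $s$ cannot be avoided in general.
\end{remark}

\begin{remark}
Condition (B) also improves \cite[Theorem 2.1]{ROP} for large rank $s$. Let a linear map $\mathcal X$ satisfy the corresponding bounds on matrices of rank at most $k$. Let $\sum_ih_iu_iv_i^\top$ be the singular value decomposition of a nonzero null matrix. The matrix with columns $\mathcal X(u_iv_i^\top)$ annihilates $h$ and satisfies (B). Theorem \ref{thm:rec} with $\alpha=\eta=0$ gives $\|h_{\max(s)}\|_1<\|h_{-\max(s)}\|_1$. This is the null space condition for nuclear norm recovery of all matrices of rank at most $s$ \cite{OH}.
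\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
We use the notation of Lemma \ref{lem:cone}. Put $N(z)=\|Az\|_1/L_k$ and $K=U_k/L_k\ge1$. The main task is to prove
\begin{equation}\label{key}
\Gamma\le\frac2\varepsilon\Big(N(h)+\frac{4\sigma}{\sqrt s}\Big).
\end{equation}

\textbf{Case (A).} Lemma \ref{lem:ext}(a) and \eqref{q1} give
\[
\|u\|_2\le N(h)+N(r)\le N(h)+(1-\varepsilon)\big(\|u\|_2+4\sigma/\sqrt{s_\alpha}\big).
\]
Thus $\|u\|_2+4\sigma/\sqrt{s_\alpha}\le\varepsilon^{-1}(N(h)+4\sigma/\sqrt{s_\alpha})$, which implies \eqref{key}.

\textbf{Case (B).} If $r=0$, then $\|u\|_2\le N(h)$ and \eqref{key} holds. Otherwise $u\ne0$, and we set
\[
c=\|r\|_\infty,\qquad\theta=\max\{c,\|r\|_1/k\},\qquad p_i=|r_i|/\theta .
\]
Then $p_i\le1$ and $\sum_ip_i\le k$. With the variables of Lemma \ref{lem:comp}, define
\[
W_i=\theta\sgn(r_i)\xi_i,\qquad X=r-W,\qquad Y^{(j)}_i=-\theta\sgn(r_i)\zeta_i^{(j)} .
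\]
We have $\E W=r$ and $\E\|Y^{(j)}\|_2^2=V$, where $V=\theta^2\sum_iv_i\ge(\theta-c)\|r\|_1$. Put
\[
\Omega=\sqrt{\|u\|_2^2+V},\qquad\Omega'=\Omega+4\sigma/\sqrt s\ge\sqrt{\Gamma^2+V}.
\]

First we bound $\E N(W)$ from above. We claim that $q_2^2\ge(k\theta+sc)\|r\|_1$. If $k\theta=\|r\|_1$, this follows by expanding the square. If $\theta=c$, it follows from $q_2^2\ge4(k-s)c\|r\|_1$ and $k\ge2s$. Hence, by \eqref{q2},
\[
(t+1)\theta\|r\|_1\le\frac{q_2^2}{s}+V\le\Omega'^2,\qquad\theta\le\frac{q_2}{s}\le\frac{\Omega'}{\sqrt s}\le8^{-R}\Omega' .
\]
The number $d=\sum_i\xi_i$ has mean $\|r\|_1/\theta\le k$ and variance at most $k$. So $\E(d-k)_+\le\sqrt k$, and Lemma \ref{lem:ext}(b) yields
\begin{equation}\label{upperW}
\E N(W)\le K\big(\sqrt{\theta\|r\|_1}+\theta\big)\le(1-\varepsilon+K2^{-R})\,\Omega' .
\end{equation}

Next we bound $\E N(u+Y^{(j)})$ from below. The vectors $u$ and $Y^{(j)}$ have disjoint supports, and $\|Y^{(j)}\|_2^2$ has variance at most $4^j\theta^2V$. Thus
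\[
\E\|u+Y^{(j)}\|_2\ge\Omega-\Omega^{-1}\E\big|\|Y^{(j)}\|_2^2-V\big|\ge\Omega-2^j\theta .
\]
The expected size of the support of $Y^{(j)}$ is at most $4^{-j}k$. For $R<j\le2R$, Lemma \ref{lem:ext}(c) and Cauchy--Schwarz therefore give
\begin{equation}\label{lowerY}
\E N(u+Y^{(j)})\ge\Omega-2^j\theta-2K2^{-j}\Omega\ge\Omega-2K2^{-R}\Omega' .
\end{equation}

For each row $a$ of $A/L_k$, apply Lemma \ref{lem:comp} with $M=\langle a,u\rangle$ and $c_i=-\theta\sgn(r_i)a_i$, and sum over the rows. Since $u+X=h-W$ and $\E N(X)\le2\E N(W)$, we obtain
\[
\frac1R\sum_{j=R+1}^{2R}\E N(u+Y^{(j)})\le N(h)+(1+42R^{-1/3})\,\E N(W).
\]
Insert \eqref{upperW} and \eqref{lowerY}, and note that $42R^{-1/3}\le1$. Then
\[
\Omega\le N(h)+\big(1-\varepsilon+42R^{-1/3}+4K2^{-R}\big)\Omega'\le N(h)+(1-\varepsilon/2)\Omega' .
\]
As $\Omega=\Omega'-4\sigma/\sqrt s$ and $\Gamma\le\Omega'$, this proves \eqref{key}.

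It remains to bound $N(h)$, which we do as in \cite{ROP,GL}. Feasibility gives $\|A^\top Ah\|_\infty\le2\eta$, so
\[
L_k^2N(h)^2\le m\langle A^\top Ah,h\rangle\le2m\eta\|h\|_1\le8m\sqrt s\,\eta\,\Gamma .
\]
Hence $\frac2\varepsilon N(h)\le\Gamma/2+16m\sqrt s\,\eta/(\varepsilon L_k)^2$. Substitute this in \eqref{key} and use $\|h\|_2\le2\Gamma$.
\end{proof}

\section{Counterexamples Under the $(\ell_2,\ell_1)$-RIP}\label{s4}

\subsection{Auxiliary Lemmas for the Counterexamples}

Fix $S=\{1,\dots,s\}$, a nonempty set $J\subseteq S^c$, and a number $\rho$ with $1/2\le\rho<\sqrt{s_\alpha}$. Define
\[
u=s_\alpha^{-1/2}\big(\mathbf 1_S-\alpha\mathbf 1_{\{s\}}\big),\qquad h=u-\frac{\rho}{|J|}\mathbf 1_J .
\]
Then $u$ is a unit vector. To each $x\in\R^n$ we attach
\[
a=\langle u,x\rangle,\quad y=x-au,\quad\beta=\|y\|_2,\quad\phi=a+\frac1\rho\sum_{i\in J}x_i,\quad\Lambda=|a|+\frac{\|x_J\|_1}{\rho}.
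\]
Since $\|u\|_\infty\le1/\rho$, these satisfy
\begin{equation}\label{basic}
a^2+\beta^2=\|x\|_2^2,\qquad|\phi|\le|a|+|\phi-a|\le\Lambda\le\|x\|_1/\rho .
\end{equation}

Let $w,\nu\in[0,1]$. Let $G$ be a random variable, and let $\zeta\in\R^n$ be independent of $G$ with i.i.d.\ symmetric entries. Both are square integrable. Given $m_0$ independent copies $(G_j,\zeta^j)$, consider the expression
\begin{equation}\label{matrix}
\|Ax\|_1=w\sum_{i\in J}\Big|\frac a{|J|}+\frac{x_i}\rho\Big|+\frac1{m_0}\sum_{j=1}^{m_0}\big|G_j\phi+\langle\zeta^j,x-ah\rangle\big|+\nu\sum_{i\in S}|y_i| .
\end{equation}
Each summand is the modulus of a linear form in $x$. These forms are the $|J|+m_0+s$ rows of our matrix $A$. We compare \eqref{matrix} with
\[
\mathcal N(x)=w\Lambda+\E|G\phi+\langle\zeta,y\rangle|+\nu\|y_S\|_1 .
\]

\begin{lemma}\label{lem:matrix}
Let $A$ be given by \eqref{matrix}, and let $k\le k'\le n$.
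\begin{enumerate}
\item[(a)] We have $Ah=0$, and some $s$-sparse $x^0$ satisfies $P(x^0-h)<P(x^0)$. Thus $A$ fails.
\item[(b)] All $k'$-sparse unit vectors $x$ satisfy
\[
\big|\|Ax\|_1-\mathcal N(x)\big|\le\frac{2k'}{|J|}+\Big(\frac{s\,\E\zeta_1^2}{|J|}\Big)^{1/2}+\Delta,
\]
where the random variable $\Delta$ does not depend on $x$, and $\E\Delta\to0$ as $m_0\to\infty$. If $\E G^2\le1$ and the $\zeta_i$ are normal with variance $\pi/2$, then $\E\Delta\le C\sqrt{k'\log(en/k')/m_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x=h$ we have $a=1$, $\phi=0$ and $y_S=0$, so every summand of \eqref{matrix} vanishes. Take $x^0=u+M\mathbf 1_{\{s\}}$ with $M>0$. Then $P(x^0-h)\le(1-\alpha)M+\rho$, whereas
\[
\lim_{M\to\infty}\big(P(x^0)-(1-\alpha)M\big)=\|u\|_1-\alpha u_s=\sqrt{s_\alpha}>\rho .
\]

(b) The $i$th term in the first sum of \eqref{matrix} differs from $|a|/|J|+|x_i|/\rho$ by at most $2/|J|$, and equals it if $x_i=0$. This gives the first error term. The second comes from $\|(x-ah)-y\|_2\le\rho/\sqrt{|J|}$. Let $\Delta$ be the largest deviation of the middle term of \eqref{matrix} from its mean, over all $k'$-sparse unit vectors. By \eqref{contr}, $\E\Delta=O(m_0^{-1/2})$ when the other data are fixed.

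In the Gaussian case, $|\phi|\le2\sqrt{k'}$ and $\|h\|_2\le\sqrt{1+s}$. So \eqref{contr} gives
\[
\E\Delta\le Cm_0^{-1/2}\big(\sqrt{k'}+\E\|g_{\max(k')}\|_2\big),
\]
where $g$ is a standard normal vector. Gaussian concentration and a union bound over the supports give $\E\|g_{\max(k')}\|_2\le C\sqrt{k'\log(en/k')}$.
\end{proof}

The weights come from a planar norm that dominates the Euclidean norm. Put
\[
\kappa^+(\tau)=\begin{cases}\sqrt{\tau+1},&\tau\ge17,\\ \frac12\big(\sqrt\tau+\sqrt{\tau+4}\big),&\tau<17.\end{cases}
\]
In both cases $\kappa^+(\tau)^2<\tau+2$.

\begin{lemma}\label{lem:plane}
Let $g$ be standard normal. There are $w\in[1/2,1]$ and a random variable $G$, independent of $g$ and with $\E G^2\le1$, such that
\[
H(a,\beta)=w|a|+\E\big|Ga+\sqrt{\pi/2}\,g\beta\big|
\]
satisfies $H(a,\beta)\ge\sqrt{a^2+\beta^2}$ on $\R^2$ and $H(\sqrt\tau,1)=\kappa^+(\tau)$.
\end{lemma}

\begin{proof}
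If $\tau<17$, take $w=1/2$ and let $G$ be centered normal with variance $\pi/8$. Then $H(a,\beta)=|a|/2+\sqrt{a^2/4+\beta^2}$, and the triangle inequality gives the claim.

If $\tau\ge17$, put $z=\sqrt{\log(1+\tau)}$ and $I(z)=\int_0^ze^{-v^2/2}\,dv$. Take the constants
\[
G=\sqrt{\frac\pi2}\,\frac z{\sqrt\tau}<1,\qquad w=\sqrt{\frac\tau{\tau+1}}-\frac{zI(z)}{\sqrt\tau}.
\]
For $\beta>0$, the formula for the mean of a folded normal variable gives
\[
H(\sqrt\tau,\beta)=w\sqrt\tau+\beta e^{-z^2/(2\beta^2)}+zI(z/\beta).
\]
Hence $H(\sqrt\tau,1)=\sqrt{\tau+1}$ and
\[
\frac{d}{d\beta}\Big(H(\sqrt\tau,\beta)-\sqrt{\tau+\beta^2}\Big)=(1+\tau)^{-1/(2\beta^2)}-(1+\tau/\beta^2)^{-1/2}.
\]
By Bernoulli's inequality, this derivative is nonpositive for $\beta\le1$ and nonnegative for $\beta\ge1$. So the difference has its minimum, zero, at $\beta=1$. Homogeneity, symmetry and continuity extend the inequality to $\R^2$.

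It remains to check $w\ge1/2$. Since $I(z)\ge ze^{-z^2/2}$, the logarithmic derivative of $zI(z)/\sqrt{e^{z^2}-1}$ is at most $2/z-z$. This is negative for $z^2\ge\log18$, so $w$ increases with $\tau$. At $\tau=17$ we have $z<1.7002$ and $I(z)<1.142$. Hence $w>0.971-0.471=1/2$.
\end{proof}

\subsection{Main Results on Failure of Recovery}

\begin{theorem}\label{thm:fail}
Assume \eqref{standing}. Let $0<\varepsilon<1$, $k'\ge k$ and $n\ge C\varepsilon^{-2}k'$. There is a failing matrix $A\in\R^{m\times n}$ with
\[
m\le C\varepsilon^{-2}k'\log(en/k'),\qquad L_{k'}\ge1-\varepsilon,\qquad U_k\le(1+\varepsilon)\kappa^+(\tau).
\]
Moreover, there are an $s$-sparse $x^0$ and $c>0$ with the following property. For all $\lambda>0$, all $\eta\ge0$ and all $b=A(\lambda x^0)+e$ with $\|A^\top e\|_\infty\le\eta$, every minimizer $\hat x$ of \eqref{DS} satisfies $\|\hat x-\lambda x^0\|_2\ge c\lambda$.
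\end{theorem}

\begin{remark}
The order $k'$ is arbitrary. With $k'=k+s$, the theorem shows that the right side of \eqref{GLcond} cannot be replaced by any number larger than $\kappa^+(\tau)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Take $w$ and $G$ from Lemma \ref{lem:plane}, $\nu=0$, $\rho=\sqrt{s_\alpha}/(1+\varepsilon/2)$, and normal $\zeta_i$ of variance $\pi/2$. Then
\[
\mathcal N(x)=w\Lambda+\E\big|G\phi+\sqrt{\pi/2}\,g\beta\big| .
\]
The expectation is convex and even in each of $\phi$ and $\beta$, so it is nondecreasing in their moduli. For a $k$-sparse unit vector, \eqref{basic} gives
\[
\mathcal N(x)\le H(\sqrt k/\rho,1)\le(1+\varepsilon/2)\kappa^+(\tau).
\]

Next we show that $\mathcal N(x)\ge\|x\|_2$ for all $x$. If $|\phi|\ge|a|$, then $\mathcal N(x)\ge H(a,\beta)\ge\|x\|_2$. If $|\phi|<|a|$, then $\Lambda\ge|\phi|+2(|a|-|\phi|)$ by \eqref{basic}. Since $w\ge1/2$,
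\[
\mathcal N(x)\ge H(\phi,\beta)+|a|-|\phi|\ge\sqrt{\phi^2+\beta^2}+|a|-|\phi|\ge\|x\|_2 .
\]

Choose $|J|=\lceil C_1\varepsilon^{-2}k'\rceil$ and $m_0=\lceil C_1\varepsilon^{-2}k'\log(en/k')\rceil$, where $C_1$ is a large absolute constant. For some realization, the error in Lemma \ref{lem:matrix}(b) is at most $\varepsilon/2$. This gives the bounds on $m$, $L_{k'}$ and $U_k$.

Finally, take $x^0$ from Lemma \ref{lem:matrix}(a). The vector $\lambda(x^0-h)$ is feasible, so every minimizer satisfies
\[
\sqrt n\,\|\hat x-\lambda x^0\|_2\ge P(\lambda x^0)-P(\hat x)\ge\lambda\big(P(x^0)-P(x^0-h)\big).\qedhere
\]
\end{proof}

When $\tau$ is large compared with $\log^2k$, heavy-tailed rows do better than Gaussian rows.

\begin{theorem}\label{thm:heavy}
There are absolute constants $C_0,C$ such that the following holds. Assume \eqref{standing} and $\tau\ge C_0\log^2k$. For every $k'\ge k$ there is a failing matrix with
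\[
U_k/L_{k'}\le\sqrt\tau+C\big(\tau^{-1}+\tau^{-3/2}\log^2k\big).
\]
\end{theorem}

\begin{proof}
Take $C_0$ large, so that in particular $k\ge\tau\ge900$. Let $\omega_i$ be i.i.d.\ and symmetric, with $30\le|\omega_i|\le\sqrt k$ and
\[
\Pr(|\omega_i|\ge z)=900/z^2\qquad(30\le z\le\sqrt k).
\]
Then $\E\omega_i^2\le C\log k$ and $\E\omega_i^4\le Ck$. Choose $J=S^c$, $w=3/4$, $G=1/4$, $\zeta=\omega/4$ and $\nu=k^{-1/2}$. With $X=\langle\omega,y\rangle$,
\[
\mathcal N(x)=\tfrac34\Lambda+\tfrac14\E|\phi+X|+\|y_S\|_1/\sqrt k .
\]
By symmetry, $\E|M+X|=\E\max\{|M|,|X|\}$ for every real $M$.

\textbf{Lower bound.} Since $|\phi-a|\le\|x_J\|_1/\rho$ and $2\rho\le\sqrt k$,
\begin{equation}\label{heavylow}
\mathcal N(x)\ge\tfrac34|a|+\tfrac14\E\max\{|a|,|X|\}+\|y\|_1/\sqrt k .
\end{equation}
If $\beta\ge|a|/4$, Khintchine's inequality gives $\mathcal N(x)\ge30\beta/(4\sqrt3)\ge\sqrt{17}\,\beta\ge\|x\|_2$.

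Suppose that $\beta<|a|/4$. Let $I=\{i:|y_i|\ge2|a|/\sqrt k\}$. For $i\in I$,
\[
\Pr(|\omega_iy_i|\ge2|a|)=\min\{1,225y_i^2/a^2\}\ge8y_i^2/a^2 .
\]
L\'evy's inequality yields
\[
\Pr(|X|\ge2|a|)\ge\tfrac12\big(1-e^{-8\|y_I\|_2^2/a^2}\big)\ge2\|y_I\|_2^2/a^2 .
\]
For $i\notin I$ we have $|y_i|/\sqrt k\ge y_i^2/(2|a|)$. So \eqref{heavylow} gives $\mathcal N(x)\ge|a|+\beta^2/(2|a|)\ge\|x\|_2$.

\textbf{Upper bound.} Let $x$ be a $k$-sparse unit vector. Choose $f$ with $k$ nonzero entries, each $\pm k^{-1/2}$, such that $\langle f,x\rangle=\|x\|_1/\sqrt k$. Put $\gamma=\|x-f\|_2\le\sqrt2$ and
\[
\Lambda_0=\|x\|_1/\rho=(1-\gamma^2/2)\sqrt k/\rho .
\]
We have $\|y_S\|_2\le\|x_S\|_2\le t^{-1/2}+\gamma$, so $\|y_S\|_1/\sqrt k\le t^{-1}+\gamma t^{-1/2}\le4/\tau+\gamma^2$. By \eqref{basic},
\begin{equation}\label{heavyup}
\mathcal N(x)\le\Lambda_0+\E(|X|-\Lambda_0)_++4/\tau+\gamma^2 .
\end{equation}
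If $\gamma>1$, this is at most $\sqrt k/(2\rho)+C\sqrt{\log k}\le\sqrt k/\rho$.

If $\gamma\le1$, then $\Lambda_0\ge2\lambda$, where $\lambda=\sqrt\tau/4$. Write $y=y'+y''$, where $y'$ and $y''$ are the orthogonal projections of $f$ and $x-f$ onto $u^\perp$. Split $X=X'+X''$ accordingly. We have $\|y'\|_2\le1$, $\|y'\|_\infty\le3/\sqrt k$ and $\|y''\|_2\le\gamma$. Therefore
\[
\E X'^4\le3(\E\omega_1^2)^2+\|y'\|_\infty^2\,\E\omega_1^4\le C\log^2k,\qquad\E X''^2\le C\gamma^2\log k .
\]
Since $(|X|-2\lambda)_+\le X'^4/\lambda^3+X''^2/\lambda$, inequality \eqref{heavyup} gives
\[
\mathcal N(x)\le\frac{\sqrt k}\rho+\frac4\tau+\frac{C\log^2k}{\tau^{3/2}}-\gamma^2\Big(\frac{\sqrt\tau}2-1-\frac{C\log k}{\sqrt\tau}\Big).
\]
The last bracket is positive if $C_0$ is large.

None of these bounds depends on $n$. Take $\rho$ close to $\sqrt{s_\alpha}$, then $n=s+|J|$ large, and then $m_0$ large. Lemma \ref{lem:matrix} completes the proof.
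\end{proof}

\section{The Recovery Threshold}\label{s5}

\begin{theorem}\label{thm:main}
Assume \eqref{standing}, and write $\kappa=\kappa_\alpha(s,k)$.
\begin{enumerate}
\item[(a)] We have $\tau\le\kappa^2<\tau+2$. If $\tau\ge17$, then $\kappa^2\le\tau+1$.
\item[(b)] There is an absolute constant $C$ such that
\[
1-\frac{Ct}{(\log s)^{1/3}}\le\kappa^2-\tau\le C\Big(\frac1{\sqrt t}+\frac{\log^2s}{t}\Big).
\]
\end{enumerate}
In particular, \eqref{limit} holds for each fixed $t\ge17$, uniformly in $\alpha$. The same statements hold if $U_k/L_k$ is replaced by $U_k/L_{k'}$ in Definition \ref{def:kappa}, for any $k'\ge k$.
\end{theorem}

\begin{remark}
The worked example in \cite[Remark 2]{GL} has $\alpha=1$, order $17s$ and $7\le s\le14$. At $s=14$ its bound on $\delta_{17s}$ is about $0.279$. By (a), the critical value of $\delta_{17s}$ at $s=14$ lies between $0.621$ and $0.630$. As $s\to\infty$ it tends to $(\sqrt{18}-1)/(\sqrt{18}+1)$.
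\end{remark}

\begin{remark}\label{rem:slow}
For large $t$, part (b) shows that $\kappa^2\ge\tau+\frac12$ forces $s\ge\exp(\sqrt t/C)$. So the slow convergence in \eqref{limit} is a property of the threshold itself.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:rec} with $\eta=0$ shows that a matrix satisfying (A) or (B) does not fail. Condition (A) and Theorem \ref{thm:fail}, with $\varepsilon\to0$, give (a).

For the lower bound in (b), we may assume that $s$ is large and $t\le(\log s)^{1/3}$, since otherwise it follows from (a). Then the requirement on $R$ in (B) holds with $\varepsilon=C(\log s)^{-1/3}<1$. Thus $\kappa^2\ge(1-2\varepsilon)(t+1)$, and it remains to use $\tau-t\le t/(s-1)$.

For the upper bound, we have $\kappa^2-\tau\le C(\tau^{-1/2}+\tau^{-1}\log^2k)$. This follows from Theorem \ref{thm:heavy} if $\tau\ge C_0\log^2k$, and from (a) otherwise. Now use $\tau\ge t$ and $\log^2k\le2\log^2s+C\sqrt t$.

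For $k=\lceil ts\rceil$ with fixed $t\ge17$, we have $\tau\ge17$ and $\tau\to t$. So (a) and (b) give \eqref{limit}. The last assertion holds because $L_{k'}\le L_k$ and both constructions allow any $k'\ge k$.
\end{proof}

\section{Conclusions}\label{s6}

For $s\ge2$ and $k\ge\max\{2s,7\}$, the square of the critical $(\ell_2,\ell_1)$-RIP ratio for \eqref{DS} equals $k/(s-2\alpha+\alpha^2)$ up to an additive error smaller than two. To this accuracy, the term $-\alpha\|z\|_2$ is worth $2\alpha-\alpha^2$ nonzero entries in the worst case. For fixed $t\ge17$ and $s\to\infty$ the threshold is $\sqrt{t+1}$, about half of the classical ratio $\sqrt t+\sqrt{t-1}$.

Two questions remain open here. For $2\le t<17$ we have only shown that the limit points of the threshold lie between $\sqrt{t+1}$ and $(\sqrt t+\sqrt{t+4})/2$. We have also located the transition of $\kappa^2-\tau$ from one to zero only between $t\asymp(\log s)^{1/3}$ and $t\asymp\log^2s$.

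\begin{thebibliography}{99}

\bibitem{Al} D.~J. Aldous, Subspaces of $L^1$, via random measures, \emph{Trans. Amer. Math. Soc.} 267 (1981), 445--463.

\bibitem{BGIKS} R. Berinde, A.~C. Gilbert, P. Indyk, H. Karloff and M.~J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Proc. 46th Allerton Conference}, 2008.

\bibitem{CWX} T.~T. Cai, L. Wang and G. Xu, New bounds for restricted isometry constants, \emph{IEEE Trans. Inform. Theory} 56 (2010), 4388--4394.

\bibitem{CZ} T.~T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory} 60 (2014), 122--132.

\bibitem{ROP} T.~T. Cai and A. Zhang, ROP: matrix recovery via rank-one projections, \emph{Ann. Statist.} 43 (2015), 102--138.

\bibitem{CT} E. Cand\`es and T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, \emph{Ann. Statist.} 35 (2007), 2313--2351.

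\bibitem{CS} R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, \emph{Inverse Problems} 24 (2008), 035020.

\bibitem{DG} M.~E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, \emph{IEEE Trans. Inform. Theory} 55 (2009), 2203--2214.

\bibitem{GL} H. Ge and P. Li, The Dantzig selector: recovery of signal via $\ell_1-\alpha\ell_2$ minimization, arXiv:2105.14229.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LDL} J. Li, C. Deng and B. Li, The Dantzig selector: sparse signals recovery via $l_{p-q}$ minimization, arXiv:2309.00895.

\bibitem{LCGN} P. Li, W. Chen, H. Ge and M.~K. Ng, $\ell_1-\alpha\ell_2$ minimization methods for signal and image reconstruction with impulsive noise removal, \emph{Inverse Problems} 36 (2020), 055009. Earlier version: arXiv:1809.02939.

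\bibitem{OH} S. Oymak and B. Hassibi, New null space results and recovery thresholds for matrix rank minimization, arXiv:1011.6326.

\bibitem{TW} H. Tran and C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations, arXiv:1710.07348.

\bibitem{Zh} R.~Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018.

\end{thebibliography}

\end{document}
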